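\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\inte}{int}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A converse to self-duality:\\
the Douglas--Rachford operator determines\\ a pair of convex bodies}}
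\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A pair of maximally monotone operators has the same Douglas--Rachford operator
as its Attouch--Th\'era dual, so this operator does not in general identify the
problem that it solves. We ask how much information is lost in convex
feasibility problems, and we prove that for convex bodies none is: two ordered
pairs of convex bodies in a Euclidean space with the same Douglas--Rachford
operator are equal. The bodies need not be smooth, strictly convex or in general
position, and they need not intersect. More generally, any two nonempty compact
convex sets are determined by their Douglas--Rachford operator and their affine
hulls. It follows that the reflectors of two distinct convex bodies never
commute. Examples show that boundedness and the information on the affine hulls
cannot be omitted.
\end{abstract}

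\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$X$ is a finite-dimensional real Hilbert space,}}
\end{equation}
whose inner product and norm we write as $\scal{\cdot}{\cdot}$ and $\|\cdot\|$.

Let $A$ and $B$ be maximally monotone operators on $X$, with reflected
resolvents $R_A=2(\Id+A)^{-1}-\Id$ and $R_B$. The Douglas--Rachford algorithm
\cite{LM} finds a zero of $A+B$ by iterating
$T_{(A,B)}=\tfrac12\Id+\tfrac12R_BR_A$. Eckstein \cite{Eck} observed that this
operator is \emph{self-dual}:
\begin{equation}\label{e:selfdual}
T_{(A,B)}=T_{(A^{-1},B^{-\ovee})},\quad\text{where}\quad
B^{-\ovee}=(-\Id)\circ B^{-1}\circ(-\Id).
\end{equation}
The pair on the right is the dual of $(A,B)$ in the sense of Attouch and Th\'era
\cite{AT}. Bauschke, Bo\c{t}, Hare and Moursi \cite{BBHM} studied this duality
in depth and showed how the fixed points of $T_{(A,B)}$ encode both the primal
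and the dual solutions.

Identity \eqref{e:selfdual} says that different problems can share one splitting
operator. For arbitrary monotone operators there are many more such
coincidences, because $R_BR_A=(R_BQ^{-1})(QR_A)$ for every isometry $Q$ of $X$.
Consider, however, the \emph{convex feasibility problem}, in which $A$ and $B$
are the normal cone operators of nonempty closed convex sets $U$ and $V$. With
$P_U$ denoting the projector onto $U$ and $R_U=2P_U-\Id$ the reflector, the
splitting operator becomes
\begin{equation}
T_{U,V}:=\tfrac12\Id+\tfrac12R_VR_U=\Id-P_U+P_VR_U.
\end{equation}
Coincidences still occur here: \eqref{e:selfdual} produces them for cones, and
rotating two lines in the plane about their common point leaves $T_{U,V}$
unchanged.

\emph{We ask whether two convex bodies can be recovered from their
Douglas--Rachford operator, and we show that they always can.}

Here a \emph{convex body} is a compact convex set with nonempty interior. The
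results are as follows.
\begin{itemize}
\item Two nonempty compact convex sets are determined by $T_{U,V}$, $\aff U$ and
$\aff V$. If they intersect, then $\aff U$ is not needed
(Theorem~\ref{t:main}).
\item The mapping $(U,V)\mapsto T_{U,V}$ is injective on pairs of convex bodies
(Corollary~\ref{c:bodies}). If $\inte(U\cap V)\neq\varnothing$, then no other
pair of closed convex sets, bounded or not, has the same operator
(Corollary~\ref{c:slater}).
\item The reflectors of two convex bodies commute only if the bodies are equal,
and every Euclidean symmetry of $T_{U,V}$ is a symmetry of both bodies
(Corollary~\ref{c:order}).
\end{itemize}

The closest earlier results recover certain combinations of the two sets. For
convex bodies, the fixed points of $T_{U,V}$ reveal $U\cap V$
\cite{BCL04,BBHM}, and the range of $\Id-T_{U,V}$ reveals $U-V$ \cite{BHM}.
These data do not even distinguish $(U,V)$ from $(V,U)$ when the bodies are
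concentric balls. Bauschke and Moursi \cite{BM} compared $T_{U,V}$ with
$T_{V,U}$; they proved that the two fixed point sets are isometric, and that the
two operators are conjugate when $U$ is an affine subspace. Bauschke, Schaad and
Wang \cite{BSW} studied when a Douglas--Rachford operator is a proximal mapping,
and Ryu \cite{Ryu} proved a uniqueness theorem for the splitting \emph{method}.
We know of no earlier uniqueness theorem for the \emph{sets}.

Section~\ref{s:aux} collects auxiliary results. In Section~\ref{s:two} we
compare two pairs $(U,V)$ and $(U',V')$ with the same operator $T$. We find that
$\|P_U-P_{U'}\|$ cannot decrease along the solutions of $\dot\xi=\xi-T\xi$. In
Section~\ref{s:crit} this is used to carry any discrepancy between the pairs to
a locally farthest point of $U-V$ from the origin. Section~\ref{s:main} shows
that no discrepancy can exist at such a point, which proves the main theorem.
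Section~\ref{s:final} contains consequences and limiting examples.

Our notation follows \cite{BC,Rock70}. For a nonempty closed convex set $C$, we
write $N_C$, $\sigma_C$ and $d_C$ for its normal cone operator, support function
and distance function, and $\pa C=\operatorname{span}(C-C)$. The face of $C$
exposed by $\nu$ is $C^\nu=\menge{c\in C}{\scal{\nu}{c}=\sigma_C(\nu)}$. We use
without comment that $P_C$, $\Id-P_C$, $T_{U,V}$ and $\Id-T_{U,V}$ are firmly
nonexpansive, that $\nabla\tfrac12d_C^2=\Id-P_C$, and that
\begin{equation}\label{e:normal}
(\forall u\in U)(\forall v\in V)\quad
N_{U-V}(u-v)=N_U(u)\cap\big(-N_V(v)\big).
\end{equation}

\section{Auxiliary results}\label{s:aux}

\begin{fact}\label{f:fix}
{\rm (See \cite[Example~2.7, Corollary~4.7 and Corollary~5.5(iii)]{BBHM} and
\cite{BCL04}.)}
Let $U$ and $V$ be nonempty closed convex sets. Then
$\Fix T_{U,V}\neq\varnothing$ if and only if $U\cap V\neq\varnothing$, and in
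that case $\Fix T_{U,V}=(U\cap V)+N_{\overline{U-V}}(0)$.
\end{fact}

The next result belongs to the range theory of \cite{BHM}. We prove the version
that we need.

\begin{proposition}\label{p:range}
Let $U$ and $V$ be nonempty closed convex sets with no common direction of
recession. Then $\reli(U-V)\subseteq\ran(\Id-T_{U,V})\subseteq U-V$.
\end{proposition}
\begin{proof}
The second inclusion holds since $\Id-T_{U,V}=P_U-P_VR_U$. Let
$a\in\reli(U-V)$. Then $\reli U$ meets $\reli(V+a)$, and $U\cap(V+a)$ is
compact. Let $p$ maximize $\scal{a}{\cdot}$ over this intersection. By
\cite[Corollary~23.8.1]{Rock70}, $a=n+m$ with $n\in N_U(p)$ and
$m\in N_V(p-a)$. For $x=p+n$ we obtain $P_Ux=p$ and $R_Ux=(p-a)+m$. Hence
$P_VR_Ux=p-a$ and $x-T_{U,V}x=a$.
\end{proof}

Items \ref{ray1} and \ref{ray2} below are familiar from the theory of penalty
methods.

\begin{proposition}[projecting a ray]\label{p:ray}
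Let $C$ be nonempty, compact and convex, let $x\in X$, and let $\|\nu\|=1$. Set
$c_s=P_C(x+s\nu)$ for $s\geq0$, and $c_\infty=P_{C^\nu}x$. Then:
\begin{enumerate}
\item\label{ray1} $s\mapsto\|c_s-x\|$ is nondecreasing.
\item\label{ray2} $c_s\to c_\infty$ as $s\to+\infty$.
\item\label{ray3} For every $r\geq0$,
\[
\int_r^\infty\big(\sigma_C(\nu)-\scal{\nu}{c_s}\big)\,ds
=\tfrac12\|x+r\nu-c_\infty\|^2-\tfrac12d_C^2(x+r\nu).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\ell=\sigma_C(\nu)-\scal{\nu}{\cdot}$ is nonnegative on $C$, and
$c_s$ minimizes $\tfrac12\|\cdot-x\|^2+s\ell$ over $C$. Denote the minimum value
by $\varphi(s)$.

\ref{ray1}: Let $0\leq s<t$. Adding the optimality inequalities for $c_s$ and
$c_t$ gives $\ell(c_t)\leq\ell(c_s)$. The inequality for $c_s$ then gives
$\|c_s-x\|\leq\|c_t-x\|$.

\ref{ray2}: Since $\varphi(s)\leq\tfrac12\|c_\infty-x\|^2$, each cluster point
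of $(c_s)$ lies in $C^\nu$ and is at least as close to $x$ as $c_\infty$ is.
Thus $c_s\to c_\infty$, and $\varphi(s)\to\tfrac12\|c_\infty-x\|^2$.

\ref{ray3}: We have
$\varphi(s)=\tfrac12d_C^2(x+s\nu)-s\scal{\nu}{x}-\tfrac12s^2+s\sigma_C(\nu)$,
so $\varphi'(s)=\ell(c_s)$. This proves the formula for $r=0$. For general $r$,
apply that case at $x+r\nu$ and note that $P_{C^\nu}(x+r\nu)=c_\infty$.
\end{proof}

\section{Two pairs with the same splitting operator}\label{s:two}

In Sections~\ref{s:two}--\ref{s:main},
\begin{equation}\label{e:standing}
\boxed{\text{$U,V,U',V'$ are nonempty compact convex sets and
$T:=T_{U,V}=T_{U',V'}$.}}
\end{equation}
Taking closures in Proposition~\ref{p:range}, we see that
\begin{equation}
W:=U-V=U'-V'.
\end{equation}
Define mappings from $X$ to $X$ by
\begin{equation}
p=P_U,\qquad n=\Id-P_U,\qquad v=P_VR_U,\qquad m=R_U-P_VR_U,
\end{equation}
and define $p',n',v',m'$ in the same way from $(U',V')$. We omit the argument
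when it is clear. At every point, $n\in N_U(p)$ and $m\in N_V(v)$, and likewise
with primes. The three central objects are
\begin{equation}
\boxed{w:=\Id-T,\qquad \delta:=P_{U'}-P_U,\qquad \gamma:=\scal{w}{\delta}.}
\end{equation}
Then $T=v+n$, and \eqref{e:standing} yields
\begin{gather}
w=p-v=p'-v'=n+m=n'+m',\\
p'=p+\delta,\qquad v'=v+\delta,\qquad n'=n-\delta,\qquad m'=m+\delta.
\end{gather}
The mappings $w$ and $\delta=\tfrac12(R_{U'}-R_U)$ are bounded and nonexpansive,
and $\delta$ is the gradient of $\tfrac12(d_U^2-d_{U'}^2)$. Interchanging the
two pairs preserves $w$ and changes the signs of $\delta$ and $\gamma$.

Given $x$ and $\tilde x$ in $X$, we write $\Delta x=\tilde x-x$ and
$\Delta f=f(\tilde x)-f(x)$. In such formulas, a mapping that is not preceded by
$\Delta$ is evaluated at $x$. The following estimate is the basis of the proof.
Like Passty's lemma (see \cite{Passty} and \cite[Proposition~2.12]{BBHM}), it
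comes from adding the inequalities for the two operators.

\begin{proposition}[basic estimate]\label{p:basic}
For all $x$ and $\tilde x$ in $X$, we have:
\begin{enumerate}
\item\label{b1}
$\big|\scal{w}{\Delta\delta}-\scal{\delta}{\Delta w}\big|\leq\|\Delta x\|^2$.
\item\label{b2}
$\big|\Delta\gamma-2\scal{\delta}{\Delta w}\big|\leq2\|\Delta x\|^2$.
\item\label{b3}
$\scal{m}{\Delta v}\geq-\|\Delta x\|^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set
\[
\alpha=-\scal{n}{\Delta p}-\scal{m}{\Delta v},\qquad
\beta=\scal{n(\tilde x)}{\Delta p}+\scal{m(\tilde x)}{\Delta v}.
\]
Each of the four signed terms is nonnegative by the definition of the normal
cone. Since $\Delta p=\Delta w+\Delta v$ and $\Delta n+\Delta m=\Delta w$,
\[
\alpha+\beta=\scal{\Delta n}{\Delta p}+\scal{\Delta m}{\Delta v}
=\scal{\Delta w}{\Delta n+\Delta v}
=\scal{\Delta w}{\Delta T}\leq\|\Delta x\|^2.
\]
This proves \ref{b3} and shows that $0\leq\alpha\leq\|\Delta x\|^2$. The
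corresponding quantity $\alpha'$ for $(U',V')$ lies in the same interval, and
\[
\alpha-\alpha'
=\scal{n}{\Delta\delta}-\scal{\delta}{\Delta p'}
+\scal{m}{\Delta\delta}+\scal{\delta}{\Delta v'}
=\scal{w}{\Delta\delta}-\scal{\delta}{\Delta w}.
\]
Hence \ref{b1} holds. Item \ref{b2} follows because
$\Delta\gamma=\scal{w}{\Delta\delta}+\scal{\delta}{\Delta w}
+\scal{\Delta w}{\Delta\delta}$.
\end{proof}

We now run the continuous Douglas--Rachford dynamics backwards in time. Since
$w$ is Lipschitz continuous, the trajectories exist for all times.

\begin{proposition}[the reversed flow]\label{p:flow}
Let $\xi\colon\RR_+\to X$ solve $\dot\xi=w(\xi)$. Then:
\begin{enumerate}
\item\label{fl1} $t\mapsto\|w(\xi(t))\|$ and $t\mapsto\|\delta(\xi(t))\|$ are
nondecreasing.
\item\label{fl2} $\xi(t)/t-w(\xi(t))\to0$ as $t\to+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
We evaluate all mappings along $\xi$. This gives Lipschitz functions of $t$,
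whose derivatives exist almost everywhere.

\ref{fl1}: Firm nonexpansiveness of $w$ gives
\begin{equation}\label{e:L2}
\|\dot w\|^2\leq\langle\dot w,\dot\xi\rangle=\tfrac12\tfrac{d}{dt}\|w\|^2.
\end{equation}
So $\|w\|$ is nondecreasing. By Rademacher's theorem, and since $\delta$ is a
gradient, there is a Borel null set $E\subseteq X$ outside which $w$ and
$\delta$ are differentiable and $D\delta$ is symmetric. Outside $E$,
Proposition~\ref{p:basic}\ref{b1} yields
$\scal{w}{D\delta\,h}=\scal{\delta}{Dw\,h}$ for all $h\in X$. Taking $h=\delta$
and using the monotonicity of $w$, we obtain
\begin{equation}\label{e:lyap}
\scal{\delta}{D\delta\,w}=\scal{w}{D\delta\,\delta}
=\scal{\delta}{Dw\,\delta}\geq0.
\end{equation}
The time-$t$ maps of the flow are bi-Lipschitz bijections of $X$, so they
preserve null sets. By Fubini's theorem, for almost every initial point we have
$\xi(t)\notin E$ for almost every $t$. Along those trajectories,
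\eqref{e:lyap} shows that $\|\delta\|$ is nondecreasing. Continuous dependence
on the initial point extends this to all trajectories.

\ref{fl2}: Let $r=\lim_{t\to+\infty}\|w\|$. The function
$\tau\mapsto\scal{n(\xi(t))}{p(\xi(\tau))}$ has a maximum at $\tau=t$. Hence
$\scal{n}{\dot p}=0$ almost everywhere, and similarly $\scal{m}{\dot v}=0$.
Because $\xi=p+n$ and $\xi+m=p+w$, it follows that
\[
\scal{\xi}{\dot w}=\scal{p}{\dot p}-\scal{p+w}{\dot v}
=\scal{p}{\dot w}-\scal{w}{\dot v}.
\]
Consequently,
\[
\tfrac{d}{dt}\scal{\xi+v}{w}=\|w\|^2+\scal{p+v}{\dot w}.
\]
Now $p$, $v$ and $w$ are bounded, and $\dot w$ is square integrable on $\RR_+$
by \eqref{e:L2}. So the last term has integral $O(\sqrt t)$ over $[0,t]$, and
therefore $\scal{\xi(t)/t}{w}\to r^2$. Also $\|\xi(t)\|\leq\|\xi(0)\|+rt$.
Thus $\limsup\|\xi(t)/t-w\|^2\leq r^2-2r^2+r^2=0$.
\end{proof}

\section{Critical points of the difference set}\label{s:crit}

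The part of $W$ on which the two pairs can agree is the compact, possibly empty,
set
\begin{equation}
\boxed{W_0:=(U\cap U')-(V\cap V')\subseteq W.}
\end{equation}
Note that
\begin{equation}\label{e:W0}
\delta(x)=0\quad\Rightarrow\quad w(x)\in W_0.
\end{equation}
Moreover,
\begin{equation}\label{e:cancel}
W=W_0\quad\Rightarrow\quad U=U'\;\text{and}\;V=V'.
\end{equation}
Indeed, if $W=W_0$, then
$\sigma_U+\sigma_{-V}=\sigma_{U\cap U'}+\sigma_{-(V\cap V')}$. This forces
$U=U\cap U'$ and $V=V\cap V'$, and the same applies to $U'$ and $V'$.

\begin{definition}[critical point]
A point $a\in W$ is \emph{critical} if $a\in N_W(a)$. We denote by $\mathcal C$
the set of critical points that do not belong to $W_0$.
\end{definition}

Every local maximizer of the norm on $W$ is critical.

\begin{proposition}\label{p:crit}
Let $a=\bar p-\bar v$ be critical, where $\bar p\in U$ and $\bar v\in V$. Set
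$\bar x=\bar p+a$ and $\bar\delta=\delta(\bar x)$. Then:
\begin{enumerate}
\item\label{c1} $p(\bar x)=\bar p$, $v(\bar x)=\bar v$ and $w(\bar x)=a$.
\item\label{c2} $a\pm\bar\delta\in N_W(a)$.
\item\label{c3} $\bar\delta\in N_{V'-V}(\bar\delta)$.
\item\label{c4} $\bar\delta=0$ if and only if $a\in W_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{c1}: By \eqref{e:normal}, $a\in N_U(\bar p)$ and $-a\in N_V(\bar v)$. Hence
$P_U\bar x=\bar p$ and $R_U\bar x=\bar v\in V$.

\ref{c2} and \ref{c3}: Set $\bar p'=\bar p+\bar\delta\in U'$ and
$\bar v'=\bar v+\bar\delta\in V'$. At $\bar x$ we have $n=a$ and $m=0$, so
\[
a-\bar\delta\in N_{U'}(\bar p')\quad\text{and}\quad
\bar\delta\in N_{V'}(\bar v').
\]
Since $a=\bar p'-\bar v'$ is critical, also $-a\in N_{V'}(\bar v')$. Hence
$\bar\delta-a\in N_{V'}(\bar v')$, and \eqref{e:normal} gives
$a-\bar\delta\in N_W(a)$.

As $a$ and $a-\bar\delta$ are both normal to $W$ at $a$, the vector
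$\bar\delta$ is orthogonal to every $h$ with $a\pm h\in W$. If $a=\hat p-\hat v$
with $(\hat p,\hat v)\in U\times V$, then $h=\hat p-\bar p$ has this property,
because $a+h=\hat p-\bar v$ and $a-h=\bar p-\hat v$. The same reasoning applies
to the primed pair. Thus, whenever $a=\hat p-\hat v$,
\begin{equation}\label{e:perp}
\begin{aligned}
(\hat p,\hat v)\in U\times V&\quad\Rightarrow\quad\hat p-\bar p\perp\bar\delta,\\
(\hat p,\hat v)\in U'\times V'&\quad\Rightarrow\quad\hat p-\bar p'\perp\bar\delta.
\end{aligned}
\end{equation}
Now consider $\hat x=\bar p'+a=\bar x+\bar\delta$. By \ref{c1} for the primed
pair, $w(\hat x)=a$. Firm nonexpansiveness of $P_U$ and \eqref{e:perp} give
\[
\|p(\hat x)-\bar p\|^2\leq\langle p(\hat x)-\bar p,\bar\delta\rangle=0.
\]
So at $\hat x$ we have $p=\bar p$, $v=\bar v$, $n=a+\bar\delta$ and
$m=-\bar\delta$. Therefore $a+\bar\delta\in N_U(\bar p)$ and
$-\bar\delta\in N_V(\bar v)$, whence $-a-\bar\delta\in N_V(\bar v)$. By
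\eqref{e:normal}, $a+\bar\delta\in N_W(a)$ and
$\bar\delta\in N_{V'-V}(\bar v'-\bar v)$.

\ref{c4}: One implication is \eqref{e:W0}. Conversely, let $a=\hat p-\hat v$
with $\hat p\in U\cap U'$ and $\hat v\in V\cap V'$. Subtracting the two
relations in \eqref{e:perp} gives $\bar\delta\perp\bar\delta$.
\end{proof}

\begin{corollary}\label{c:compact}
The set $\mathcal C$ is compact.
\end{corollary}
\begin{proof}
The set of all critical points is compact. Suppose that a sequence
$a_j=p_j-v_j$ in $\mathcal C$, where $(p_j,v_j)\in U\times V$, converges to a
point of $W_0$. We may assume that $(p_j,v_j)$ converges. By
Proposition~\ref{p:crit}\ref{c4} and continuity, the vectors
$\delta_j=\delta(p_j+a_j)$ are nonzero and tend to $0$. We may also assume that
$e_j=\delta_j/\|\delta_j\|\to e$. Proposition~\ref{p:crit}\ref{c3} gives
$\scal{e_j}{\delta_i}\leq\|\delta_j\|$ for all $i$ and $j$. Letting
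$j\to\infty$, we get $\scal{e}{e_i}\leq0$ for all $i$. This is absurd, since
$\scal{e}{e_i}\to1$.
\end{proof}

The reversed flow carries a discrepancy between the pairs off to infinity. The
next result brings it back to a finite point.

\begin{proposition}[ascent]\label{p:ascent}
Suppose that $w(x_0)\neq0$ and $\delta(x_0)\neq0$. Then there exists
$a\in\mathcal C$ with $\|a\|\geq\|w(x_0)\|$.
\end{proposition}
\begin{proof}
Let $\Sigma\subseteq\RR^2$ be the closure of the bounded set
$\menge{(\|w(x)\|,\|\delta(x)\|)}{x\in X}$. Among the points
$(r,\rho)\in\Sigma$ with $r\geq\|w(x_0)\|$ and $\rho\geq\|\delta(x_0)\|$, choose
one that maximizes $r+\rho$. Then $r>0$, $\rho>0$, and
\begin{equation}\label{e:pareto}
\big[(\hat r,\hat\rho)\in\Sigma,\;\hat r\geq r,\;\hat\rho\geq\rho\big]
\quad\Rightarrow\quad(\hat r,\hat\rho)=(r,\rho).
\end{equation}
We pass to subsequences freely and without relabeling.

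\emph{Step 1: following the flow.}
Take a sequence $(x_j)$ with $\|w(x_j)\|\to r$ and $\|\delta(x_j)\|\to\rho$, and
move each $x_j$ along its trajectory for a sufficiently long time $t_j\geq j$.
By Proposition~\ref{p:flow} and \eqref{e:pareto}, the new sequence, again
denoted by $(x_j)$, has the same two limits and satisfies $x_j/t_j-w(x_j)\to0$.
We may assume that $p_j:=p(x_j)\to\bar p$ and $v(x_j)\to\bar v$. Set
$a=\bar p-\bar v$, so that $\|a\|=r$. Then $n(x_j)/t_j\to a$ and
$m(x_j)/t_j\to-a$. Hence $a\in N_U(\bar p)$ and $-a\in N_V(\bar v)$, that is,
$a$ is critical. Furthermore,
\[
\nu_j:=n(x_j)/\|n(x_j)\|\to a/r.
\]

\emph{Step 2: following the normal rays.}
The ray $\menge{p_j+s\nu_j}{s\geq0}$ contains $x_j$. On this ray,
\begin{equation}\label{e:onray}
p=p_j,\qquad v=P_V(p_j-s\nu_j),\qquad p'=P_{U'}(p_j+s\nu_j).
\end{equation}
By Proposition~\ref{p:ray}\ref{ray2}, as $s\to+\infty$, the last two expressions
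tend to
\[
v_j:=P_{V^{-\nu_j}}\,p_j\quad\text{and}\quad p_j':=P_{(U')^{\nu_j}}\,p_j,
\]
respectively. Thus $(\|p_j-v_j\|,\|p_j'-p_j\|)\in\Sigma$.
Proposition~\ref{p:ray}\ref{ray1} gives $\|p_j'-p_j\|\geq\|\delta(x_j)\|$.
Since $a$ is critical, we also have
\begin{equation}\label{e:face}
\scal{\nu_j}{p_j-v_j}=\sigma_W(\nu_j)\to\sigma_W(a/r)=r.
\end{equation}
So \eqref{e:pareto} implies that $\|p_j-v_j\|\to r$ and $\|p_j'-p_j\|\to\rho$.
Combining the first of these limits with \eqref{e:face}, we get
\begin{equation}\label{e:small}
p_j-v_j-r\nu_j\to0.
\end{equation}
We may assume that $p_j'\to\bar p'\in U'$. Then $\|\bar p'-\bar p\|=\rho$.

\emph{Step 3: returning to a finite point.}
On the ray we have $\scal{\nu_j}{p}=\sigma_U(\nu_j)$. Using both descriptions of
$W$ and of $w$, we obtain
\[
\sigma_{U'}(\nu_j)-\scal{\nu_j}{p'}
\leq\sigma_W(\nu_j)-\scal{\nu_j}{w}
=\sigma_V(-\nu_j)-\scal{-\nu_j}{v}.
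\]
Integrate this over $s\geq r$. By \eqref{e:onray} and
Proposition~\ref{p:ray}\ref{ray3},
\[
\|p_j+r\nu_j-p_j'\|^2-d_{U'}^2(p_j+r\nu_j)\leq\|p_j-r\nu_j-v_j\|^2.
\]
The right side tends to $0$ by \eqref{e:small}. Hence
$\|\bar p+a-\bar p'\|\leq d_{U'}(\bar p+a)$, which means that
$\bar p'=P_{U'}(\bar p+a)$. It follows that $\|\delta(\bar p+a)\|=\rho>0$. By
Proposition~\ref{p:crit}\ref{c4}, $a\in\mathcal C$.
\end{proof}

Although $W\smallsetminus W_0$ need not be closed, the norm attains a maximum
on it.

\begin{corollary}\label{c:top}
Suppose that $W$ is not a singleton and that $W\neq W_0$. Then the set
$\mathcal M$ of points of largest norm in $W\smallsetminus W_0$ is a nonempty
compact subset of $\mathcal C$.
\end{corollary}
\begin{proof}
The set $(\reli W)\smallsetminus(W_0\cup\{0\})$ is dense in
$W\smallsetminus W_0$. By Proposition~\ref{p:range} and \eqref{e:W0}, each of
its points has the form $w(x_0)$ with $\delta(x_0)\neq0$.
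Proposition~\ref{p:ascent} and Corollary~\ref{c:compact} now show that
$\mathcal C\neq\varnothing$ and that $r:=\max_{a\in\mathcal C}\|a\|$ is the
maximum of the norm on $W\smallsetminus W_0$. This set is open relative to $W$,
so every point of $\mathcal M$ is a local maximizer of the norm on $W$ and is
therefore critical. Thus $\mathcal M=\menge{a\in\mathcal C}{\|a\|=r}$.
\end{proof}

\section{The uniqueness theorem}\label{s:main}

The affine hulls have played no role so far. We now use them to control the sign
of $\gamma$.

\begin{proposition}[farthest points]\label{p:far}
Suppose that $\aff V=\aff V'$. Let $y\in\reli V$, and let $u$ be a local
maximizer of $\|\cdot-y\|$ on $U$. Then $x=2u-y$ satisfies
\[
\gamma(x)\geq\tfrac13\|\delta(x)\|^2.
\]
\end{proposition}
\begin{proof}
We have $u-y\in N_U(u)$. So at $x$ we have $p=u$, $v=R_Ux=y$ and $w=n=u-y$. Let
$\tilde x=x+sn'$, where $s>0$ is small. Then $\Delta p'=0$, and hence
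\[
\scal{w}{\Delta\delta}=-\scal{n}{\Delta p}\geq0.
\]
Near $y$, the projector $P_V$ coincides with $P_{\aff V}$. Since
$\delta=v'-v\in\pa V$, this gives
$\scal{\delta}{\Delta v}=\scal{\delta}{\Delta R_U}
=\scal{\delta}{2\Delta p-sn'}$. Using $n'=w-\delta$, we deduce that
\[
\scal{\delta}{\Delta w}=s\big(\gamma-\|\delta\|^2\big)-\scal{\delta}{\Delta p}.
\]
Proposition~\ref{p:basic}\ref{b1} therefore yields
\begin{equation}\label{e:far}
s\big(\gamma-\|\delta\|^2\big)\geq\scal{\delta}{\Delta p}-s^2\|n'\|^2.
\end{equation}
It remains to estimate $\Delta p$. Local maximality of $u$ gives
$\|n+\Delta p\|\leq\|n\|$, that is,
$-\scal{n}{\Delta p}\geq\tfrac12\|\Delta p\|^2$. Also
$\scal{n(\tilde x)}{\Delta p}\geq0$, where
$n(\tilde x)=(1+s)n-s\delta-\Delta p$. Together these give
\[
-s\scal{\delta}{\Delta p}\geq\|\Delta p\|^2-(1+s)\scal{n}{\Delta p}
\geq\tfrac32\|\Delta p\|^2.
\]
Hence $\|\Delta p\|\leq\tfrac23s\|\delta\|$ and
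$\scal{\delta}{\Delta p}\geq-\tfrac23s\|\delta\|^2$. Insert this into
\eqref{e:far}, divide by $s$, and let $s\downarrow0$.
\end{proof}

\begin{proposition}\label{p:inU}
Suppose that $\aff U=\aff U'$. Then $\gamma\leq0$ on $U$, and $\sqrt{-\gamma}$
is $1$-Lipschitz on $U$.
\end{proposition}
\begin{proof}
Set $L=\pa U$, and note that $\delta$ takes its values in $L$. We may assume
that $L\neq\{0\}$. Derivatives and null sets will be taken relative to $\aff U$.

On $U$ we have $w=\Id-P_V$ and $n'=-\delta$. So on $\reli U$, the nonexpansive
mapping $P_Lw$ is the gradient of the convex function $\tfrac12d_V^2$. At almost
every $x\in\reli U$, it thus has a symmetric derivative $H\colon L\to L$ with
$0\preceq H\preceq\Id$. Fix such a point. Proposition~\ref{p:basic}\ref{b2}
shows that $\nabla\gamma=2H\delta$. For $\tilde x=x+sn'=x-s\delta$ with small
$s>0$, we have $p(\tilde x)=\tilde x$ and $\Delta p'=0$, so
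$\Delta\delta=s\delta$. Letting $s\downarrow0$ in
Proposition~\ref{p:basic}\ref{b1}, we obtain
\[
\gamma=-\scal{\delta}{H\delta}\leq-\|H\delta\|^2=-\tfrac14\|\nabla\gamma\|^2.
\]
By continuity, $\gamma\leq0$ on $U$. For each $\varepsilon>0$, the function
$\sqrt{\varepsilon-\gamma}$ is Lipschitz on the convex set $U$, and its gradient
has norm at most $1$ almost everywhere. It is therefore $1$-Lipschitz. Now let
$\varepsilon\downarrow0$.
\end{proof}

\begin{proposition}[a common point]\label{p:meet}
Each of the following conditions implies that $V\cap V'\neq\varnothing$.
\begin{enumerate}
\item\label{m1} $\aff U=\aff U'$.
\item\label{m2} $\aff V=\aff V'$ and $U\cap V\neq\varnothing$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $v'=v+\delta$, it suffices to find a zero of $\delta$.

\ref{m1}: Let $(x,x')\in U\times U'$ minimize $\|x-x'\|$, and set $d=x'-x$. Then
$d\in N_U(x)$ and $-d\in N_{U'}(x')$. So on the segment $[x,x']$ we have $p=x$,
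$p'=x'$ and $\delta=d$. We shall show that $d=0$.

By Proposition~\ref{p:basic}\ref{b1}, the increments of $\scal{d}{w}$ along the
segment are at most quadratic in the distance. Hence $\scal{d}{w}$ is constant
there. As $w$ is firmly nonexpansive, $w$ itself is constant on the segment, and
so are $v$ and $\gamma$. Proposition~\ref{p:inU}, applied to both pairs, gives
$\gamma(x)\leq0\leq\gamma(x')$. Thus $\gamma(x)=0$. Moreover,
\[
m(x)-d=m(x')\in N_V(v(x)).
\]
Now let $\tilde x\in U$. The last inclusion and
Proposition~\ref{p:basic}\ref{b3} give
$\scal{d}{\Delta v}\geq\scal{m}{\Delta v}\geq-\|\Delta x\|^2$. Since
$\Delta w=\Delta x-\Delta v$, Proposition~\ref{p:inU} and
Proposition~\ref{p:basic}\ref{b2} imply that
\[
-\|\Delta x\|^2\leq\gamma(\tilde x)\leq2\scal{d}{\Delta x}+4\|\Delta x\|^2.
\]
Taking $\tilde x=x+s(u-x)$ with $u\in U$ and letting $s\downarrow0$, we find
that $\scal{d}{u-x}\geq0$. The reverse inequality holds because $d\in N_U(x)$.
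So $d\perp\pa U$. But $d\in\pa U$, and therefore $d=0$.

\ref{m2}: Let $z\in U\cap V$. Then $0=z-z$ is critical, and
Proposition~\ref{p:crit}\ref{c2} gives $\pm\delta(z)\in N_W(0)$. Hence
$\delta(z)$ is orthogonal to $\pa W$, which contains $\pa V$. On the other hand,
$\delta(z)\in V'-V\subseteq\pa V$. Thus $\delta(z)=0$.
\end{proof}

\begin{theorem}[uniqueness]\label{t:main}
Let $U,V,U',V'$ be nonempty compact convex subsets of $X$ such that
\[
T_{U,V}=T_{U',V'}\quad\text{and}\quad\aff V=\aff V'.
\]
Suppose that $\aff U=\aff U'$ or that $U\cap V\neq\varnothing$. Then $U=U'$ and
$V=V'$.
\end{theorem}
\begin{proof}
If $W$ is a singleton, then so are all four sets, and the conclusion is clear.
Assume that it is not. In view of \eqref{e:cancel}, we suppose that $W\neq W_0$
and derive a contradiction. Let $\mathcal M$ be as in Corollary~\ref{c:top}, and
let $r$ be the common norm of its elements. By Proposition~\ref{p:meet}, there
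exists $z\in V\cap V'$. Define continuous functions on $\mathcal M$ by
\[
g(a)=\sigma_V(-a)+\scal{a}{z}\quad\text{and}\quad
g'(a)=\sigma_{V'}(-a)+\scal{a}{z}.
\]
If $a=\bar p-\bar v\in\mathcal M$ with $(\bar p,\bar v)\in U\times V$, then
\eqref{e:normal} and Proposition~\ref{p:crit}\ref{c1} give
\begin{equation}\label{e:g}
g(a)=\scal{a}{z-\bar v}\quad\text{and}\quad g(a)-g'(a)=\gamma(\bar p+a).
\end{equation}
We claim that
\begin{equation}\label{e:claim}
\min_{\mathcal M}g>\min_{\mathcal M}g'.
\end{equation}
The proof of this claim will use only $\aff V=\aff V'$ and $z\in V$. Since also
$z\in V'$, and since $\mathcal M$ does not change when the pairs are
interchanged, the opposite strict inequality will hold as well. That is the
desired contradiction.

To prove \eqref{e:claim}, choose $\eta>0$ so small that the compact set
\[
\mathcal N=\menge{a\in W}{d_{\mathcal M}(a)\leq\eta}
\]
is disjoint from $W_0$. Then $\|a\|\leq r$ on $\mathcal N$, with equality exactly
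on $\mathcal M$. Take $z_j\in\reli V$ with $z_j\to z$, and take
$\varepsilon_j\in\left]0,1\right[$ with $\varepsilon_j\to0$. Let $(p_j,v_j)$
maximize
\[
(\hat p,\hat v)\mapsto
\big\|\hat p-\hat v-\varepsilon_j(z_j-\hat v)\big\|^2
\]
over the compact set
$\menge{(\hat p,\hat v)\in U\times V}{\hat p-\hat v\in\mathcal N}$. Write
$a_j=p_j-v_j$. After passing to a subsequence,
$(p_j,v_j)\to(p_*,v_*)$, and we set $a_*=p_*-v_*\in\mathcal N$.

For every $a=\bar p-\bar v\in\mathcal M$ with $(\bar p,\bar v)\in U\times V$,
maximality gives
\[
r^2-2\varepsilon_j\scal{a}{z_j-\bar v}
\leq\|a_j\|^2-2\varepsilon_j\scal{a_j}{z_j-v_j}+O(\varepsilon_j^2).
\]
Letting $j\to\infty$ shows first that $\|a_*\|=r$, so $a_*\in\mathcal M$. Next,
use $\|a_j\|\leq r$, divide by $2\varepsilon_j$, and let $j\to\infty$ again. By
\eqref{e:g}, we obtain $g(a_*)\leq g(a)$. Thus $a_*$ minimizes $g$ over
$\mathcal M$.

For large $j$ we have $d_{\mathcal M}(a_j)<\eta$. Hence $p_j$ is a local
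maximizer on $U$ of the distance from
\[
y_j:=(1-\varepsilon_j)v_j+\varepsilon_jz_j\in\reli V.
\]
Proposition~\ref{p:far} therefore applies at the points $2p_j-y_j$, which
converge to $p_*+a_*$. By \eqref{e:g}, continuity and
Proposition~\ref{p:crit}\ref{c4},
\[
g(a_*)-g'(a_*)=\gamma(p_*+a_*)\geq\tfrac13\|\delta(p_*+a_*)\|^2>0.
\]
So $\min_{\mathcal M}g=g(a_*)>g'(a_*)\geq\min_{\mathcal M}g'$, which is
\eqref{e:claim}.
\end{proof}

\section{Consequences and limiting examples}\label{s:final}

We now drop the standing assumption \eqref{e:standing}. Since the affine hull of
a convex body is $X$, Theorem~\ref{t:main} answers our question.

\begin{corollary}[convex bodies]\label{c:bodies}
Let $U,V,U',V'$ be convex bodies in $X$. Then
\[
T_{U,V}=T_{U',V'}\quad\Leftrightarrow\quad
R_VR_U=R_{V'}R_{U'}\quad\Leftrightarrow\quad(U,V)=(U',V').
\]
\end{corollary}

\begin{corollary}[order and symmetry]\label{c:order}
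Let $U$ and $V$ be convex bodies in $X$, and let $Q$ be an isometry of $X$.
Then:
\begin{enumerate}
\item\label{o1} $R_VR_U=R_UR_V$ if and only if $U=V$.
\item\label{o2} $Q$ commutes with $T_{U,V}$ if and only if $Q(U)=U$ and
$Q(V)=V$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{o1}: Apply Corollary~\ref{c:bodies} with $(U',V')=(V,U)$.
\ref{o2}: Apply it with $(U',V')=(Q(U),Q(V))$, noting that
$QT_{U,V}Q^{-1}=T_{Q(U),Q(V)}$.
\end{proof}

Under Slater's condition, the second pair can be arbitrary.

\begin{corollary}[Slater's condition]\label{c:slater}
Let $U$ and $V$ be convex bodies with $\inte(U\cap V)\neq\varnothing$. If $U'$
and $V'$ are nonempty closed convex sets with $T_{U',V'}=T_{U,V}$, then $U'=U$
and $V'=V$.
\end{corollary}
\begin{proof}
Since $0\in\inte(U-V)$, Fact~\ref{f:fix} gives
\[
U\cap V=\Fix T_{U,V}=(U'\cap V')+N_{\overline{U'-V'}}(0).
\]
The left side is bounded, so the cone on the right is $\{0\}$, and
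$U'\cap V'=U\cap V$. Hence $U'$ and $V'$ have nonempty interior and no common
direction of recession. By Proposition~\ref{p:range},
$\reli(U'-V')\subseteq U-V$. So $U'$ and $V'$ are bounded, and
Corollary~\ref{c:bodies} applies.
\end{proof}

We conclude by examining the hypotheses.

\begin{example}[boundedness cannot be omitted]
Let $K$ and $L$ be closed convex cones, with polar cones $K^\ominus$ and
$L^\ominus$. The Attouch--Th\'era dual of $(N_K,N_L)$ is
$(N_{K^\ominus},N_{-L^\ominus})$. Hence \eqref{e:selfdual} gives
\[
T_{K,L}=T_{K^\ominus,-L^\ominus}.
\]
If $K$ and $L$ are pointed and have nonempty interior, then all four affine
hulls equal $X$, while $K\neq K^\ominus$ unless $X=\{0\}$.

Uniqueness can also fail when only one set is unbounded and Slater's condition
holds. Take $X=\RR$, $U=\RR_+$ and $V=[-\alpha,1]$, where $\alpha\geq0$. Since
$R_U=|\cdot|$, the operator $T_{U,V}$ does not depend on $\alpha$.
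\end{example}

\begin{example}[the affine hulls cannot be omitted]\label{ex:swap}
For every nonempty compact convex set $C$, we have $R_C(-x)=-R_{-C}x$, and
therefore
\[
T_{\{0\},C}=T_{-C,\{0\}}.
\]
If $0\in C\neq\{0\}$, then these are two different consistent pairs of compact
convex sets. Further examples are obtained by forming orthogonal products with
any other pair.
\end{example}

\begin{example}[alternating projections]
Corollary~\ref{c:bodies} has no counterpart for the backward-backward operator,
because $P_VP_U=P_U$ whenever $U\subseteq V$. That operator is not self-dual
\cite[Remark~4.4]{BBHM}, yet it fails to determine a pair of convex bodies,
whereas the self-dual operator $T_{U,V}$ does determine it.
\end{example}

\begin{remark}[what is not settled]
We have not classified the coincidences between compact pairs whose affine hulls
differ, such as those in Example~\ref{ex:swap}. In particular, we do not know
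whether Corollary~\ref{c:slater} remains true for bodies with disjoint
interiors. By Corollary~\ref{c:bodies}, in any counterexample $U'$ or $V'$ would
be unbounded or have empty interior. Our proof relies on compactness, and it
does not cover infinite-dimensional spaces.
\end{remark}

\end{document}
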